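# How High Must the Bar Be? Truthful Best Paper Recommendation via the Isotonic Mechanism Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism adjusts review scores using an author's ranking of her own papers. When two or more of her papers are eligible for an award, the known truthfulness guarantees require convex utility. The probability of winning an award, however, is bounded and typically S-shaped. We determine exactly which S-shaped utilities make the mechanism truthful under independent log-concave noise. Truthfulness holds for every quota and every author with true scores at most $r$ if and only if the utility is nonconstant above $r$ and is convex *on average* against one explicit kernel. For a fixed award bar, we find the sharp height required by each quota. Under Gaussian noise, a bar about $0.568$ standard deviations above the author's best true score suffices, however many papers she submits, and no smaller margin does. Under any of our noise laws, it suffices that her best paper's raw score clears the bar with probability at most $15\%$. Finally, when authors compete for sufficiently few awards, truthful ranking is a dominant strategy for every quota, even if the number of awards grows linearly with the number of authors.

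## 1 Introduction

Large machine learning conferences choose their best papers from noisy reviews. The Isotonic Mechanism of Su [8, 9] reduces this noise with help from the authors. An author whose $n$ papers have true scores $\boldsymbol R$ reports a ranking $\pi$ before seeing the review scores $\boldsymbol y=\boldsymbol R+\boldsymbol\epsilon$. Her adjusted scores $\hat{\boldsymbol R}$ solve

$$
\min_{\boldsymbol x}\ \|\boldsymbol y-\boldsymbol x\|^2\qquad\text{s.t.}\qquad x_{\pi(1)}\ge x_{\pi(2)}\ge\cdots\ge x_{\pi(n)} .
$$

Wen, Su, Collina, Deng and Su [11] adapt the mechanism to awards. They give each author a *quota* $k$ and the utility $\sum_{i\le k}U(\hat R_{(i)})$, summed over her $k$ largest adjusted scores. They prove truthfulness for every nondecreasing $U$ when $k=1$, and for nondecreasing convex $U$ when $k\ge2$. They also interpret $U$ as a selection probability and fit logistic curves to conference data. The curve for acceptance saturates early, the curve for oral presentations saturates later, and the curve for best papers is convex over the observed range.

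A bounded convex function on the real line is constant. So in the Gaussian model used for the simulations in [11], the guarantee for $k\ge2$ covers no nonconstant selection probability. Saturation can also make lying profitable. Zhang, Schoenebeck and Su [14] observe that an author may rank an outstanding paper last, so that pooling lifts her borderline papers over a threshold. Their example uses a paper far above the bar, which is plausible for acceptance and much less so for an award. This leads to our question.

> *How high must the bar be for the unmodified Isotonic Mechanism to be truthful without convexity?*

One might expect the required height to grow with the quota or the number of papers, since longer rankings offer more ways to pool. We show that it stays bounded, and we compute it.

**An exact replacement for convexity.** The noise law determines an explicit kernel $K\ge0$, defined in (2). Let $U$ be smooth, S-shaped and nonconstant above $r$. The mechanism is truthful for all quotas and all authors with true scores at most $r$ if and only if

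$$
\int_0^\infty U''(r+c)\,K(c)\,dc\ \ge\ 0 . \tag{1}
$$

Theorem 9 proves this and also allows nonsmooth utilities.

**The sharp bar for each quota.** Theorem 10 gives the least margin by which a fixed bar must exceed the author's best true score. Table 1 lists the Gaussian values. Section 3 derives a rule valid for all our noise laws, and shows that under Gaussian noise one standard deviation suffices for logistic utilities of any slope.

**Dominant strategies.** In a real conference the bar is set by the other authors. Theorem 13 shows that truthful ranking maximizes each author's expected number of awards, whatever the others report, provided the number of awards is at most a constant fraction of the number of authors.

| Quota $k$ | $1$ | $2$ | $3$ | $5$ | unlimited |
|---|---|---|---|---|---|
| Least margin above the best true score | no condition [11] | $0.152\sigma$ | $0.372\sigma$ | $0.496\sigma$ | $0.568\sigma$ |
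| Chance that this paper's raw score clears that bar | any | $44.0\%$ | $35.5\%$ | $31.0\%$ | $28.5\%$ |

*Table 1: Sharp conditions for a fixed bar under $\mathcal N(0,\sigma^2)$ noise, uniformly in the number of papers. The margins are rounded numerical roots of (10).*

### 1.1 Why a High Bar Helps

Moving a little quality from position $j+1$ of the ranking to position $j$ helps the first $j$ adjusted scores and hurts the rest. We show that the net effect on the expected number of scores above a bar $t$ is $-\partial_tD_j(t)$, where $D_j(t)$ is the probability that *exactly* $j$ scores exceed $t$. Honesty therefore pays when the bar lies to the right of the peak of $D_j$. The main work is to show that all the curves $D_j$, for all authors, lie to the left of the single curve $K$ in the likelihood ratio order.

## 2 Theoretical Results

We first fix the model, then develop the comparison between $D_j$ and $K$, and finally prove the two characterizations.

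### 2.1 Modeling Framework

**Reviewers.** The following assumption holds throughout.

**Assumption 1.** The noise variables are i.i.d. with mean zero and a positive log-concave density $f$ on $\mathbb R$.

This includes Gaussian, logistic and Laplace noise. Write $Q(c)=\mathbb P(\epsilon_1>c)$ for the tail and $h=f/Q$ for the hazard rate. Let $S_m=\epsilon_1+\dots+\epsilon_m$, with density $f^{*m}$.

**Authors.** A report $\pi$ arranges the true scores as $\boldsymbol\theta=(R_{\pi(1)},\dots,R_{\pi(n)})$. From now on we index papers by reported position. Thus $\boldsymbol y=\boldsymbol\theta+\boldsymbol\epsilon$, and the adjusted scores are the projection $\boldsymbol y^+$ of $\boldsymbol y$ onto $\{x_1\ge\dots\ge x_n\}$.

**Utility.** With quota $k\in\{1,2,\dots,\infty\}$, the author's expected utility is

$$
V(\boldsymbol\theta)=\mathbb E\sum_{i\le\min(k,n)}U_i(y_i^+).
$$

As in [11], all $U_i$ equal one function $U$ in the **Blind Case**, and they may differ in the **Informed Case**. The mechanism is *truthful* for $\boldsymbol R$ if the decreasing arrangement of $\boldsymbol R$ maximizes $V$ among all arrangements.

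**Definition 1.** The mechanism is *truthful below $r$* if it is truthful for every $n$ and every $\boldsymbol R\in(-\infty,r]^n$.

**Definition 2.** A bounded, nondecreasing, nonconstant function $U$ is *S-shaped* if it is convex on $(-\infty,t_0)$ and concave on $(t_0,\infty)$ for some $t_0$. A jump at $t_0$ is allowed.

After a positive affine rescaling, an S-shaped $U$ is the distribution function of a unimodal random variable $T$. We call $T$ the *bar* and take it independent of the noise. The adjusted scores have no atoms, so the value of a utility at a jump is immaterial.

**The kernel.** Define

$$
b(c)=\mathbb P(S_m\le mc\text{ for all }m\ge1),\qquad K(c)=Q(c)\,b(c). \tag{2}
$$

For $c>0$, define also

$$
\lambda_l(c)=\sum_{m\ge l}\frac{f^{*m}(mc)}{m},\qquad 
\Lambda_k(c)=\sum_{1\le l<k}\lambda_l(c)=\sum_{m\ge1}\frac{\min(m,k-1)}{m}\,f^{*m}(mc).
$$

In particular, $\Lambda_1=0$ and $\Lambda_\infty(c)=\sum_m f^{*m}(mc)$.

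### 2.2 Preliminaries and Technical Lemmas

A nonnegative function $H(x,z)$ is *totally positive of order two* (TP$_2$) if $H(x,z)H(x',z')\ge H(x,z')H(x',z)$ whenever $x<x'$ and $z<z'$.

**Lemma 3 (Classical facts).**

1. ([1]) The entries of $\boldsymbol y^+$ are the successive slopes of the least concave majorant of the points $(j,\,y_1+\dots+y_j)$, $0\le j\le n$.
2. ([5]) Integrating out variables of a log-concave function leaves a log-concave function. In particular, $h$ is nondecreasing and $f/(1-Q)$ is nonincreasing.
3. ([4]) If $\xi$ is log-concave, then $\xi(x-z)$ is TP$_2$. If $H_1$ and $H_2$ are TP$_2$, so is $\int_0^\infty H_1(x,w)H_2(w,z)\,dw$.
4. ([6]) We have $b(c)=\exp\big(-\sum_{m\ge1}\mathbb P(S_m>mc)/m\big)$.

The density $f$ is bounded, absolutely continuous and unimodal, and its tails decay at least exponentially. Hence $f'\in L^1$. For any measurable $\psi$ with $|\psi|\le1$, the map $\boldsymbol\theta\mapsto\mathbb E\psi(\boldsymbol\theta+\boldsymbol\epsilon)$ is therefore $C^1$, with partial derivatives bounded by $\|f'\|_1$. We use this when differentiating under expectations. We write $\partial_i$ for the derivative in the $i$th coordinate and put $\Delta_j=\partial_j-\partial_{j+1}$.

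**Lemma 4 (Local criterion).** *Let the utilities be bounded and let $I$ be an interval. If $\Delta_jV\ge0$ on $I^n$ for all $j<n$, then the mechanism is truthful for all $\boldsymbol R\in I^n$. Conversely, if it is truthful below $r$, then $\Delta_1V(r\boldsymbol 1)\ge0$ for all $n\ge2$.*

*Proof.* If $\theta_j<\theta_{j+1}$, swapping these entries moves $\boldsymbol\theta$ inside $I^n$ in the direction $\boldsymbol e_j-\boldsymbol e_{j+1}$, and so does not decrease $V$. Finitely many such swaps sort $\boldsymbol\theta$. For the converse, truthfulness gives

$$
V(r,r-\delta,r-\delta,\dots,r-\delta)-V(r-\delta,r,r-\delta,\dots,r-\delta)\ge0.
$$

Divide by $\delta$ and let $\delta\downarrow0$. ∎

Let $N_t=\#\{i:y_i^+>t\}$ and $D_j(t)=\mathbb P(N_t=j)$, with the dependence on $\boldsymbol\theta$ suppressed. For $\boldsymbol\mu\in\mathbb R^n$, let

$$
G_n(\boldsymbol\mu)=\mathbb P(S_m\le\mu_1+\dots+\mu_m\text{ for all }m\le n),\qquad G_0=1.
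$$

The next lemma expresses the author's incentives through $D_j$. It starts from the switch relation of isotonic estimation [3].

**Lemma 5 (Reciprocity).** *For $1\le i\le n$ and $1\le j<n$,*

$$
\Delta_j\,\mathbb P(y_i^+>t)=\partial_iD_j(t),\qquad\text{and}\qquad \sum_{i=1}^n\partial_iD_j(t)=-\partial_tD_j(t). \tag{3}
$$

*Moreover, for $0\le j\le n$,*

$$
D_j(t)=A_j\cdot G_{n-j}(t-\theta_{j+1},\dots,t-\theta_n),\qquad 
A_j=\mathbb P\Big(\sum_{l=a}^{j}(y_l-t)>0\text{ for all }1\le a\le j\Big). \tag{4}
$$

*Proof.* By Lemma 3(1), $N_t$ is the smallest maximizer of $j\mapsto\sum_{l\le j}(y_l-t)$ over $0\le j\le n$. The maximizer is almost surely unique. Comparing $j$ with smaller indices and with larger indices gives two independent events, which proves (4).

Let $\Gamma(\boldsymbol\theta)=\mathbb E\max_{0\le j\le n}\sum_{l\le j}(y_l-t)$. The maximum is Lipschitz in $\boldsymbol\theta$, and its $i$th partial derivative is almost surely $\mathbf 1\{N_t\ge i\}$. So $\partial_i\Gamma=\mathbb P(N_t\ge i)=\mathbb P(y_i^+>t)$. These functions are $C^1$, so the mixed partial derivatives of $\Gamma$ commute:

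$$
\Delta_j\partial_i\Gamma=\partial_i\big[\mathbb P(N_t\ge j)-\mathbb P(N_t\ge j+1)\big]=\partial_iD_j(t).
$$

The second identity in (3) holds because $D_j(t)$ depends only on $\boldsymbol\theta-t\boldsymbol 1$. ∎

To find the author who is most tempted to lie, we need a negative dependence property of $G_n$. It is in the spirit of Efron's monotonicity theorem [2].

**Lemma 6 (Diminishing returns).** *For $l\le n$, the function $\partial_l\log G_n$ is nonnegative and is nonincreasing in every coordinate. Moreover, $\partial_l\log G_n(\boldsymbol\mu)\le\partial_l\log G_{n+1}(\boldsymbol\mu,\mu_{n+1})$ for every $\mu_{n+1}$.*

*Proof.* The function $G_n$ is positive and nondecreasing, and it is log-concave by Lemma 3(2). So $\partial_l\log G_n$ is nonnegative and nonincreasing in $\mu_l$.

For the other coordinates, it suffices to show that $\log G_n$ is submodular in each pair $(\mu_i,\mu_l)$ with $i<l$. Put $Z_m=\sum_{a\le m}(\mu_a-\epsilon_a)$, so that $G_n=\mathbb P(Z_1,\dots,Z_n\ge0)$. Let $\xi$ be the density of $Z_{i-1}-\epsilon_i$ restricted to the event $\{Z_1,\dots,Z_{i-1}\ge0\}$. Let $\zeta(w)=G_{n-l+1}(w,\mu_{l+1},\dots,\mu_n)$. Both functions are log-concave by Lemma 3(2), and neither depends on $\mu_i$ or $\mu_l$. By the Markov property,

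$$
G_n(\boldsymbol\mu)=\int_{[0,\infty)^{l-i}}\xi(z_i-\mu_i)\prod_{m=i+1}^{l-1}f(z_{m-1}-z_m+\mu_m)\ \zeta(z_{l-1}+\mu_l)\ dz_i\cdots dz_{l-1}.
$$

The factors are TP$_2$ in the consecutive pairs of the list $\mu_i,z_i,\dots,z_{l-1},-\mu_l$. By Lemma 3(3), $G_n$ is TP$_2$ in $(\mu_i,-\mu_l)$. This is the required submodularity.

Finally, for $\delta>0$ the ratio $G_{n+1}(\boldsymbol\mu+\delta\boldsymbol e_l,\mu_{n+1})/G_{n+1}(\boldsymbol\mu,\mu_{n+1})$ is nonincreasing in $\mu_{n+1}$. It tends to $G_n(\boldsymbol\mu+\delta\boldsymbol e_l)/G_n(\boldsymbol\mu)$ as $\mu_{n+1}\to\infty$. Take logarithms, divide by $\delta$, and let $\delta\downarrow0$. ∎

The extreme case is therefore an author with many papers of equal quality. This case can be computed exactly.

**Lemma 7 (The extreme author).** *The function $b$ is continuous and vanishes on $(-\infty,0]$. On $(0,\infty)$ it is positive and $C^1$, with $(\log b)'=\Lambda_\infty$. For $c>0$,*

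$$
\partial_l\log G_n(c\boldsymbol 1)\ \uparrow\ \lambda_l(c)\qquad\text{as }n\to\infty .
$$

*In particular, each $\lambda_l$ is nonincreasing, and so is $(\log K)'=\Lambda_\infty-h$ on $(0,\infty)$.*

*Proof.* Given $c_0>0$, choose a small $\eta>0$ such that $C=\sup_x e^{\eta x}f(x)<\infty$ and $e^{-\eta c_0}\mathbb Ee^{\eta\epsilon_1}<1$. Exponential tilting gives

$$
f^{*m}(mc)\le Ce^{-\eta mc}(\mathbb Ee^{\eta\epsilon_1})^{m-1},\qquad \mathbb P(S_m>mc)\le e^{-\eta mc}(\mathbb Ee^{\eta\epsilon_1})^{m}.
$$

So the series in Lemma 3(4) and its termwise derivative converge uniformly on $[c_0,\infty)$. This proves the claims about $b$ on $(0,\infty)$. By the central limit theorem, $\sum_m\mathbb P(S_m>0)/m=\infty$. Monotone convergence then gives $b(0+)=0$, and hence $b=0$ on $(-\infty,0]$.

Write $b_n(c)=G_n(c\boldsymbol 1)$. In the variables $d_m=\mu_1+\dots+\mu_m$, the function $G_n$ is the joint distribution function of $(S_1,\dots,S_n)$. Its derivative in $d_m$ at $\boldsymbol\mu=c\boldsymbol 1$ is

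$$
f^{*m}(mc)\ \mathbb P(S_i\le ic\text{ for all }i<m\mid S_m=mc)\ b_{n-m}(c).
$$

The conditional probability equals $1/m$, by the cycle argument of [6]. Indeed, given $S_m=mc$, the increments are exchangeable and the values $S_i-ic$, $0\le i<m$, are almost surely distinct. Exactly one cyclic shift satisfies the constraints, namely the one starting at the largest value. Since $\partial_l=\sum_{m\ge l}\partial/\partial d_m$,

$$
\partial_l\log G_n(c\boldsymbol 1)=\sum_{m=l}^n\frac{f^{*m}(mc)}{m}\cdot\frac{b_{n-m}(c)}{b_n(c)} .
$$

The last ratio lies in $[1,1/b(c)]$ and tends to $1$ for fixed $m$. Dominated convergence gives the limit. The monotonicity claims follow from Lemma 6 and the monotonicity of $h$. ∎

**Lemma 8 (Comparison with the kernel).** *Let $1\le j<n$. For all $\boldsymbol\theta$ and $t$, we have $\partial_iD_j(t)\ge0$ if $i\le j$, and $\partial_iD_j(t)\le0$ if $i>j$. If all $\theta_i\le r$ and $t=r+c$ with $c>0$, then*

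$$
\partial_jD_j(t)\ge h(c)D_j(t),\qquad \partial_{j+l}D_j(t)\ge-\lambda_l(c)D_j(t)\quad(1\le l\le n-j). \tag{5}
$$

*Consequently, $D_j(t)/K(t-r)$ is nonincreasing on $t>r$.*

*Proof.* The signs are immediate from (4). Given $y_1,\dots,y_{j-1}$, the event defining $A_j$ is $\{y_j>\tau\}$, where

$$
\tau=t+\max_{1\le a\le j}\sum_{l=a}^{j-1}(t-y_l)\ \ge\ t .
$$

Since $h$ is nondecreasing and $\tau-\theta_j\ge c$,

$$
\partial_jA_j=\mathbb Ef(\tau-\theta_j)\ge h(c)\,\mathbb EQ(\tau-\theta_j)=h(c)A_j.
$$

This is the first bound in (5). The second follows from Lemmas 6 and 7, because every argument of $G_{n-j}$ in (4) is at least $c$. Summing over $i$ and using (3) gives $\partial_t\log D_j(t)\le\Lambda_\infty(c)-h(c)=(\log K)'(c)$. ∎

### 2.3 Main Theoretical Guarantees

We adopt the convention $K'=0$ on $(-\infty,0]$. The function $K$ is locally absolutely continuous and $K'\ge-\|f\|_\infty$, so the expectation below is well defined.

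**Theorem 9 (Exact criterion for S-shaped utilities).** *Let $U$ be S-shaped with bar $T$, and let $r\in\mathbb R$. In the Blind Case, the following are equivalent.*

- *(a) The mechanism is truthful below $r$ for every quota.*
- *(b) The mechanism is truthful below $r$ for the unlimited quota.*
- *(c) $\mathbb P(T>r)>0$ and $\mathbb E\,K'(T-r)\le0$.*

For $U\in C^2$, integration by parts turns the inequality in (c) into (1).

*Proof.* Clearly (a) implies (b). By (3),

$$
\Delta_jV=\mathbb E\sum_{i\le\min(k,n)}\partial_iD_j(T). \tag{6}
$$

**(c) implies (a).** Let all $\theta_i\le r$. By Lemma 4, it suffices to show that (6) is nonnegative. If $k\le j$, every term is nonnegative by Lemma 8. If $k>j$, the omitted terms are nonpositive, so (3) gives $\Delta_jV\ge-\mathbb E\,D_j'(T)$, where the prime denotes $\partial_t$.

The law of $T$ consists of an atom of mass $w\ge0$ at $t_0$ and a density $g$ that is nondecreasing before $t_0$ and nonincreasing after it. For $s>0$, the set $\{g>s\}$ agrees up to a null set with a bounded interval $(u_s,v_s)$, where $u_s\le t_0\le v_s$. For both $H=D_j$ and $H=K(\cdot-r)$, Fubini's theorem gives

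$$
\mathbb E\,H'(T)=wH'(t_0)+\int_0^\infty\big[H(v_s)-H(u_s)\big]\,ds . \tag{7}
$$

If $t_0\le r$, then (7) and $\mathbb P(T>r)>0$ give $\mathbb EK'(T-r)=\int_0^\infty K(v_s-r)\,ds>0$, contrary to (c). So $t_0>r$.

Put $\gamma=D_j(t_0)/K(t_0-r)>0$. Lemma 8, together with $K=0$ on $(-\infty,0]$, gives

$$
D_j(v_s)\le\gamma K(v_s-r),\qquad D_j(u_s)\ge\gamma K(u_s-r),\qquad D_j'(t_0)\le\gamma K'(t_0-r).
$$

Substituting into (7) yields $\mathbb ED_j'(T)\le\gamma\,\mathbb EK'(T-r)\le0$.

**(b) implies (c).** Take $n+1$ papers and $\boldsymbol\theta=r\boldsymbol 1$. By (4), $D_1(r+c)=K_n(c)$, where $K_n=Qb_n$. Lemma 4, (6) and (3) give

$$
\mathbb E\,K_n'(T-r)\le0\qquad\text{for all }n. \tag{8}
$$

We have $(\log K_n)'=\ell_n-h$, where $\ell_n(c)=\sum_{l\le n}\partial_l\log G_n(c\boldsymbol 1)$. By Lemmas 6 and 7, $\ell_n$ is nonincreasing on $\mathbb R$, and $\ell_n(c)\uparrow\Lambda_\infty(c)$ for $c>0$. Since $b(0+)=0$, the function $\Lambda_\infty=(\log b)'$ is unbounded near $0$. Hence $\ell_n(0)\to\infty$.

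For large $n$ it follows that $K_n'>0$ on $(-\infty,0]$. Then (8) forces $\mathbb P(T>r)>0$ and $\mathbb E[K_n'(T-r)\mathbf 1\{T>r\}]\le0$. On $(0,\infty)$ we have $K_n'\to K'$ pointwise and $K_n'\ge-\|f\|_\infty$. Fatou's lemma gives $\mathbb EK'(T-r)\le0$. ∎

A smaller quota makes a lower bar safe. For a fixed bar, the tradeoff can be determined exactly.

**Theorem 10 (Sharp bar for each quota).** *Fix a quota $k\in\{1,2,\dots,\infty\}$, a level $r$, and $c>0$. The following are equivalent.*

- *(a) The margin $c$ satisfies*
$$
h(c)\ \ge\ \Lambda_k(c). \tag{9}
$$
- *(b) The mechanism is truthful below $r$ for $U(x)=\mathbf 1\{x>r+c\}$.*
- *(c) In the Informed Case, the mechanism is truthful below $r$ whenever all $U_i$ are constant on $(-\infty,r+c)$ and all $U_i$ and $U_i-U_{i+1}$ are nondecreasing.*

*If (9) fails, then (b) also fails with $c$ replaced by any real $c'\le c$.*

The condition on $U_i-U_{i+1}$ is the condition $U_i'\ge U_{i+1}'$ of [11]. Part (c) assumes nothing about curvature.

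*Proof.* **(a) implies (b).** Let $t=r+c$ and let all $\theta_i\le r$. If $k\le j$, then $\Delta_jV\ge0$ as before. If $k>j$, then (5) and (6) give $\Delta_jV\ge(h(c)-\Lambda_k(c))D_j(t)\ge0$. Apply Lemma 4.

**(a) implies (c).** Condition (9) persists when $c$ increases or $k$ decreases. So the true ranking maximizes $\mathbb E\min(N_t,l)$ for all $t\ge r+c$ and $l\le k$. Put $k'=\min(k,n)$ and replace $U_{k'+1}$ by $0$. Summation by parts gives

$$
V=\text{const}+\sum_{l\le k'}\int_{[r+c,\infty)}\mathbb E\min(N_t,l)\ d(U_l-U_{l+1})(t).
$$

The measures are nonnegative, so the true ranking maximizes $V$. Statement (b) is a special case of (c).

**Failure of (a).** Take $n+1$ papers and the bar $r+c'$, where $c'\le c$. By (4) and (6),

$$
\Delta_1V(r\boldsymbol 1)=K_n(c')\Big[h(c')-\sum_{l\le\min(k-1,n)}\partial_l\log G_n(c'\boldsymbol 1)\Big].
$$

The bracket is nondecreasing in $c'$ by Lemma 6. At $c'=c$ it tends to $h(c)-\Lambda_k(c)<0$ by Lemma 7. So it is negative for large $n$, and Lemma 4 rules out truthfulness below $r$. ∎

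## 3 Explicit Conditions for Common Models

**Gaussian noise.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\mathcal N(0,\sigma^2)$ noise and $k\ge2$, Theorem 10 shows that a bar $t$ is truthful below $r$ if and only if $t\ge r+c_k\sigma$, where $c_k$ solves

$$
\frac{\varphi(c)}{1-\Phi(c)}=\sum_{m\ge1}\frac{\min(m,k-1)}{m^{3/2}}\,\varphi(c\sqrt m). \tag{10}
$$

There is exactly one positive root. Indeed, the left side increases from $2\varphi(0)$, while the right side decreases to $0$ from at least $\varphi(0)\sum_m m^{-3/2}>2\varphi(0)$. Table 1 reports these roots.

**Unknown noise.** A single tail probability certifies truthfulness for all the noise laws at once. The proof compares the noise with an exponential variable through a concave transformation, a device due to van Zwet [10].

**Corollary 11 (The 15% rule).** *If $Q(c)\le0.15$, then $c>0$ and (9) holds for every quota.*

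*Proof.* The inverse $\psi$ of $-\log Q$ is increasing and concave, and $\epsilon_i=\psi(E_i)$ with $E_i$ i.i.d. standard exponential. Put $a=\frac53\log\frac52$ and $c_0=\psi(a)$. Let $W_m=\sum_{i\le m}(E_i-a)$. By Jensen's inequality, $W_m\le0$ implies $S_m\le mc_0$.

The process $e^{3W_m/5}$ is a martingale with mean one. If $W$ ever becomes positive, its first positive value is standard exponential by memorylessness. Optional stopping and Fatou's lemma give $\frac52\,\mathbb P(\sup_mW_m>0)\le1$. Thus $b(c_0)\ge\frac35$, so $c_0>0$ and

$$
K(c_0)\ge\tfrac35\big(\tfrac25\big)^{5/3}>0.13 .
$$

If $Q(c)\le0.15<Q(c_0)$, then $c>c_0$ and $K(c)\le Q(c)(1-Q(c))\le0.1275<K(c_0)$. Since $K$ is log-concave on $(0,\infty)$, we get $K'(c)<0$. That is, $h(c)>\Lambda_\infty(c)\ge\Lambda_k(c)$. ∎

**Logistic utilities.** The curves fitted in [11] are logistic. For these, the location of the midpoint alone certifies truthfulness.

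**Corollary 12 (One standard deviation suffices).** *Let the noise be $\mathcal N(0,\sigma^2)$. Let $U$ be a logistic or normal distribution function, of any scale, whose midpoint is at least $r+\sigma$. Then the mechanism is truthful below $r$ for every quota.*

*Proof.* After raising $r$ and changing units, we may assume that $\sigma=1$, $r=0$, and the midpoint is $1$. Write $U'(c)=g(c-1)$. The density $g$ is even, and $-g'(u)/u$ is positive and nonincreasing for $u>0$. For the standard logistic law, this follows from $-g'(u)=g(u)\tanh(u/2)$. We verify (1) by comparing $K$ with

$$
J(c)=\max(c,0)\,e^{-1.2c-0.32c^2}.
$$

**Step 1: $K/J$ is nonincreasing on $(0,\infty)$.** The function $x\mapsto\varphi(c\sqrt x)/\sqrt x$ is convex, so

$$
\Lambda_\infty(c)\le\int_{1/2}^\infty\frac{\varphi(c\sqrt x)}{\sqrt x}\,dx=\frac1c-\rho(c),\qquad \rho(c)=\frac{2\Phi(c/\sqrt2)-1}{c}.
$$

It therefore suffices to show that $h(c)+\rho(c)\ge1.2+0.64c$. The numerator of $\rho$ is concave and increasing and vanishes at $0$, so $\rho$ is nonincreasing. Also $\rho(2)>0.42$. The normal hazard rate is convex [15], so it lies above its tangents.

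- For $c\le2$, the tangent at $0$ gives $h(c)\ge0.797+0.636c$, and $\rho(c)\ge0.42$.
- For $c\ge2$, the tangent at $2$ gives $h(c)\ge2.37+0.88(c-2)$, and $\rho(c)\ge0.84/c\ge0.42-0.21(c-2)$.

In both cases the sum is at least $1.2+0.64c$.

**Step 2: $\int(1-c)J(c)\,dc>0$.** Let $I_m=\int_0^\infty x^me^{-1.5x-x^2/2}dx$. With $x=0.8c$, the claim reads $I_2<0.8I_1$. Integration by parts gives $I_1=1-1.5I_0$ and $I_2=I_0-1.5I_1$. So the claim is equivalent to $I_0<46/89=0.5168\ldots$. It holds because $I_0=(1-\Phi(1.5))/\varphi(1.5)=0.5158\ldots$.

**Step 3: conclusion.** Let $\omega(u)=J(1-u)-J(1+u)$. On $[0,1)$, the function

$$
\log\frac{J(1-u)}{J(1+u)}=\log\frac{1-u}{1+u}+3.68u
$$

is concave and starts from $0$ with positive slope. Also $\omega<0$ on $[1,\infty)$. So $\omega$ changes sign once, from positive to negative, at some $u_0\in(0,1)$. By Step 2,

$$
\int g'(c-1)J(c)\,dc=\int_0^\infty\frac{-g'(u)}{u}\,u\,\omega(u)\,du\ \ge\ \frac{-g'(u_0)}{u_0}\int(1-c)J(c)\,dc>0 .
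$$

Finally, $g'(c-1)$ changes sign from positive to negative at $c=1$. By Step 1,

$$
\int g'(c-1)K(c)\,dc\ \ge\ \frac{K(1)}{J(1)}\int g'(c-1)J(c)\,dc>0.
$$

Theorem 9 applies. ∎

## 4 The Best Paper Recommending Procedure as a Game

We now let the competition determine the bar. There are $M$ authors with disjoint, nonempty sets of papers, and all true scores lie in $[r-L,r]$. Each author reports a ranking, and her top-ranked papers are eligible, up to her quota. The $F$ eligible papers with the highest adjusted scores win. This is the Blind protocol of [11] without overlapping authorship. Ties between different authors have probability zero, and ties within one author's papers do not affect her number of awards.

Some selectivity is necessary. Suppose that one author has two eligible papers, the others have one each, and $F=M\ge2$. She wins one award for certain, and a second exactly when $y_2^+$ exceeds the lowest rival score $T$. By (3) and (4), $\Delta_1V=\mathbb E\,\partial_2D_1(T)<0$. If her papers differ in quality, she strictly prefers the false ranking.

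**Theorem 13 (Dominant-strategy truthfulness).** *There is $\alpha>0$, depending only on $f$ and $L$, with the following property. If $F\le\alpha M$, then the true ranking maximizes each author's expected number of awards, whatever the others report. This holds for all quotas and all numbers of papers per author.*

*Proof.* Take $\alpha\le1/2$, and fix an author and the reports of her $M-1\ge F$ rivals. Let $T_1\ge T_2\ge\cdots$ be the rivals' eligible adjusted scores. She wins at least $i$ awards exactly when $y_i^+>t_i$, where $t_i=T_{F-i+1}$ and $i\le k'=\min(k,n,F)$. The bars $t_1\le\dots\le t_{k'}$ are independent of her noise. By (3),

$$
\Delta_jV=\mathbb EX,\qquad X=\sum_{i\le k'}\partial_iD_j(t_i).
$$

By Lemma 4, it suffices to show that $\mathbb EX\ge0$ for $\boldsymbol\theta\in[r-L,r]^n$. If $j\ge k'$, then $X\ge0$ by Lemma 8. Assume $j<k'$.

**Step 1: the gain when the bars are high.** As $c\to\infty$, we have $b(c)\to1$ and $\Lambda_\infty(c)\to0$. Choose $c_0>0$ with $b(c_0)\ge\frac12$ and $\Lambda_\infty(c_0)\le\frac12h(c_0)$. Put

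$$
s=r+c_0,\qquad q=Q(c_0+1+L),\qquad \delta=\frac{f(c_0+1+L)}{1-q}.
$$

By (3) and Lemma 8, $D_j$ is nonincreasing on $[s,\infty)$. On the event $\{T_F>s\}$, the bounds (5) therefore give

$$
X\ \ge\ h(c_0)D_j(t_j)-\sum_{l=1}^{k'-j}\lambda_l(c_0)D_j(t_{j+l})\ \ge\ \tfrac12h(c_0)D_j(t_j)\ \ge\ 0.
$$

If also $T_1\le s+1$, then (4) gives $D_j(t_j)\ge q^jb(c_0)\ge q^F/2$, because $A_j\ge\prod_{l\le j}Q(t_j-\theta_l)$. On the event $\{T_F\le s\}$ we use $X\ge-F\|f'\|_1$. Altogether,

$$
\mathbb EX\ \ge\ \tfrac14h(c_0)q^F\,\mathbb P(T_1\le s+1)-\Big(\tfrac14h(c_0)+F\|f'\|_1\Big)\mathbb P(T_F\le s). \tag{11}
$$

**Step 2: low bars are much rarer.** Let rival $a$ have $n_a$ papers, arranged as $\boldsymbol\theta^a$. By (4), her top adjusted score has distribution function $\beta_a(t)=G_{n_a}(t\boldsymbol 1-\boldsymbol\theta^a)$. Thus $\beta_a(s)\ge b(c_0)\ge\frac12$. For $t\le s+1$, Lemma 6 and Lemma 3(2) give

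$$
(\log\beta_a)'(t)\ \ge\ (\log G_1)'(t-\theta_1^a)=\frac{f(t-\theta^a_1)}{1-Q(t-\theta^a_1)}\ \ge\ \delta .
$$

With $\Pi=\prod_a\beta_a(s)$, it follows that $\mathbb P(T_1\le s+1)\ge e^{\delta(M-1)}\Pi$.

If $T_F\le s$, then fewer than $F$ rivals have a top score above $s$. Any specified set of rivals is exactly this set with probability at most $\Pi$, since $1-\beta_a(s)\le\beta_a(s)$. Hence

$$
\mathbb P(T_F\le s)\le\Pi\sum_{l<F}\binom{M-1}{l}\le\Pi\Big(\frac{eM}{F}\Big)^F .
$$

**Step 3: conclusion.** Put $x=M/F$. By Step 2, the logarithm of the ratio of the first term in (11) to the second is at least $F(\delta x-\log x-C)$, where $C$ depends only on $f$ and $L$. For $\alpha$ small enough, this is positive whenever $x\ge1/\alpha$. ∎

## 5 Conclusions

Under Assumption 1, a high bar can replace convexity in the Isotonic Mechanism. For S-shaped utilities, the pointwise requirement $U''\ge0$ reduces to the single inequality (1), which cannot be weakened. This gives a precise form to the contrast that [11] draws empirically between acceptance and awards. Saturation is harmless if it sets in far enough above the author's true scores, measured on the scale of the review noise.

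### 5.1 Relation to Prior Work

Earlier truthfulness theorems for the Isotonic Mechanism assume a convex or Schur-convex overall utility [8, 9, 11, 12, 13]. This includes the quota-one theorem of [11], since a nondecreasing function of the largest score is Schur-convex. With two or more eligible papers, the number of scores above a bar is not Schur-convex, so majorization does not apply. Our proofs use the reciprocity identity (3) and the comparison in Lemma 8 instead.

The closest work on nonconvex utilities is [14]. It shows that threshold utilities permit manipulation, and it restores truthfulness by switching to a sequential review mechanism. The same manipulation is a central concern in the discussion of the ICML ranking experiment [7]. We keep the Isotonic Mechanism, and with it the accuracy guarantees of [9, 13], and locate the exact point at which manipulation stops paying. To our knowledge, no such characterization was known.

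### 5.2 Limitations and Future Directions

**Noise.** Assumption 1 is stronger than the exchangeability used in [11]. Independence enters in (4), and log-concavity in Lemmas 6 and 8. The best constant in Corollary 11 lies between $0.15$ and the Gaussian value of about $0.285$, and we have not determined it.

**Individual authors.** Theorems 9 and 10 are exact for the class of all authors with true scores at most $r$. A particular author, such as one with few papers, may be truthful under weaker conditions. We have not tested (1) on conference data.

**Coauthorship.** Theorem 13 assumes disjoint sets of papers, and we have not optimized $\alpha$. With shared papers, an author's bars need no longer be independent of her own scores, so that case requires a further argument.
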